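# THE LOCAL VARIANCE PROFILES COMPATIBLE WITH CALL PRICES AT ONE MATURITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call prices at one maturity $T$ do not determine a time-dependent coefficient $q$ in Dupire's equation. We ask which variance profiles $A(x)=\int_0^Tq(t,x)\,dt$ they allow. We take a bounded strike interval and zero interest rate, and assume that the implied density is square integrable and has an integrable logarithm. A profile that is bounded above and away from zero then belongs to a nonnegative coefficient fitting the prices exactly if and only if a nonlinear principal eigenvalue is at most one. The same condition describes the limits of profiles of smooth positive coefficients whose prices converge to the data. The eigenvalue is simple, and a power iteration converges to it from every positive starting weight. The proof rests on an explicit global solution, by double obstacle problems, of the calibration problem with a weighted $L^1$ cost.

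*2020 Mathematics Subject Classification.* 35K10, 35R30, 47J10, 49J40, 91G20.

*Key words and phrases.* Dupire equation, parameter identification, double obstacle problem, nonlinear eigenvalue problem, power method.

## 1. INTRODUCTION

A European call entitles its holder to buy an asset at a given strike on a given date. In a local volatility model its price $u(t,x)$, as a function of the maturity $t$ and the strike $x$, solves Dupire's equation [6]. Let the interest rate be zero, and truncate the strikes to $\Omega=(M,R)$, where $0<M<S_0<R$ and $S_0$ is the spot price. The problem reads

$$u_t=q\,u_{xx}\quad\text{in }Q=(0,T)\times\Omega,\tag{1.1a}$$
$$u(t,M)=S_0-M,\quad u(t,R)=0\quad\text{for }t\in(0,T),\tag{1.1b}$$
$$u(0,x)=u_0(x)=(S_0-x)^+\quad\text{for }x\in\Omega.\tag{1.1c}$$

Here $q=\frac12x^2\sigma^2(t,x)$, and $\sigma$ is the local volatility.

Düring, Jüngel and Volkwein [7] estimate $q$ from the prices $y=u(T)$ by least squares, with pointwise bounds and the penalty $\|q\|^2_{H^{2,1}(Q)}$. They thus seek a function of two variables from a function of one. They also measure its size with Lebesgue measure, regardless of where the asset is likely to be. Their first experiment reports one volatility per strike, and these values hardly depend on the prior. This suggests that the data, although they cannot resolve the dependence on time, may constrain the *variance profile*

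$$A_q(x)=\int_0^Tq(t,x)\,dt.\tag{1.2}$$

We therefore ask: *which profiles are compatible with given prices $y$?*

The literature treats several neighbouring questions. Stability and convergence rates for Tikhonov regularization are studied in [5, 8]. In the limit of short maturity, the implied volatility is a harmonic mean of the initial local volatility [4]. One maturity can be fitted by a time-homogeneous generalized diffusion [9]. Calibration by stochastic control and martingale transport [2, 11, 12] uses costs such as $\iint f(q)u_{xx}\,dxdt$, which are weighted by the law of the asset. For convex $f$ these costs are convex in $(u_t,u_{xx})$, so that duality applies. The integrand $q=u_t/u_{xx}$ in (1.2) is not convex in these variables.

The closest result we know for an unweighted cost is discrete. Paterson, Peres, Thorup, Winkler and Zwick [15, Lemma 5.10] bound from below the number of local moves needed to spread a point mass, by means of the Cauchy–Schwarz inequality. Florescu, Peres and Rácz [10] find the order of growth for a related problem on $\mathbb Z^d$. Carried over to (1.1), the argument of [15] gives a necessary condition on $A_q$, which we record in Section 4.

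We obtain a necessary and sufficient condition. For a weight $m(x)$ and $s>0$, let $v_s$ solve the double obstacle problem for $s\,v''=m$ between $u_0$ and $y$, and put

$$N[m]=\int_0^\infty(y-v_s)\,ds.$$

Suppose that $y''\in L^2(\Omega)$ and $\log y''\in L^1(\Omega)$. This holds for the prices generated by any coefficient admissible in [7]. Let $A$ be bounded above and away from zero. We prove that the problem

$$N[m]=\Lambda\,A\,m\tag{1.3}$$

has a positive solution, unique up to scaling, and that $A$ is the profile of an exactly calibrated coefficient $q\ge0$ if and only if $\Lambda\le1$ (Theorem 3.4). In particular, the compatible profiles in this class form a convex set. If $q$ is bounded above and away from zero, then its own profile has $\Lambda<1$ (Corollary 3.5). The same prices can then be produced with a profile that is smaller by a fixed factor at every strike.

The coefficients that realize a given profile may vanish or be unbounded. They are limits of smooth positive coefficients whose prices converge to $y$. Thus our condition is necessary for every choice of the bounds in [7], and it is sharp when those bounds are allowed to widen. We do not characterize the profiles within one fixed pair of bounds.

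Two ideas come from elsewhere. Sweeping out a region by a family of prescribed curvature problems goes back to Barozzi, Gonzalez and Tamanini [3]. The ascent property of our iteration is that of the generalized power method [13].

The remaining sections are arranged as follows. In Section 2 we solve the calibration problem with cost $\iint m^2q\,dxdt$. In Section 3 we solve (1.3) by a power iteration and characterize the profiles. Section 4 contains two examples.

## 2. THE OPTIMAL CONTROL PROBLEM

In this section we look for a calibrated coefficient of least weighted $L^1$ norm. We construct a candidate and prove that it is globally optimal.

**2.1. Formulation of the problem.** We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and

$$H^{2,1}(Q)=H^1(0,T;L^2(\Omega))\cap L^2(0,T;H^2(\Omega)).$$

This space embeds into $C([0,T];H^1(\Omega))$. If $z\in H^{2,1}(Q)$ has lateral boundary values independent of $t$, then

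$$\frac{d}{dt}\,\frac12\|z_x\|_2^2=-\int_\Omega z_tz_{xx}\,dx.\tag{2.1}$$

Let $\mathcal C$ be the set of convex functions $y\ge u_0$ on $\overline\Omega$ that agree with $u_0$ at $M$ and $R$. Each $y\in\mathcal C$ satisfies $-1\le y'\le0$.

**Definition 2.1.** *We denote by $\mathcal Q$ the set of measurable $q:Q\to[0,\infty)$ for which (1.1) has a solution $u_q\in H^{2,1}(Q)$. We set*

$$\mathcal Q(y)=\{q\in\mathcal Q:u_q(T)=y\},\qquad \mathcal Q_+=\{q\in C^\infty(\overline Q):q>0\text{ on }\overline Q\}.$$

The solution $u_q$ is unique, by (2.1) applied to the difference of two solutions. Standard parabolic theory [14] shows that $q\in\mathcal Q$ whenever

$$0<\inf q\le\sup q<\infty,\qquad q_x\in L^\infty(Q).\tag{2.2}$$

All coefficients admissible in [7] satisfy (2.2). Conversely, every $q\in\mathcal Q_+$ is admissible there for suitable bounds.

**Lemma 2.2.** *Let $q\in\mathcal Q$ and $u=u_q$. There are $q_n\in\mathcal Q_+$ with $u_{q_n}\to u$ in $C([0,T];H^1(\Omega))$. If $0\le g\in L^\infty(\Omega)$ and $gq\in L^1(Q)$, we may also require $gq_n\to gq$ in $L^1(Q)$. Moreover, $u(t)\in\mathcal C$ for all $t$, and $u_t\ge0$.*

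*Proof.* For $\tilde q\in\mathcal Q_+$, the difference $z=u_{\tilde q}-u$ solves $z_t-\tilde qz_{xx}=(\tilde q-q)u_{xx}$. By (2.1) and Young's inequality,

$$\sup_t\|z_x(t)\|_2^2\le\frac12\iint_Q\frac{(\tilde q-q)^2}{\tilde q}\,u_{xx}^2\,dxdt.\tag{2.3}$$

Let $q^\varepsilon$ be the truncation of $q$ to $[\varepsilon,1/\varepsilon]$. With $q^\varepsilon$ in place of $\tilde q$, the integrand is at most $\varepsilon(u_{xx}^2+u_t^2)$. Approximate $q^\varepsilon$ almost everywhere by smooth functions with values in $[\varepsilon,1/\varepsilon]$. Dominated convergence and a diagonal choice give the first two assertions.

Next let $q\in\mathcal Q_+$, and replace $u_0$ by a smooth convex function that coincides with it away from $S_0$. Then $\rho=u_{xx}$ solves $\rho_t=(q\rho)_{xx}$ with zero lateral values. Hence $\rho\ge0$ by the maximum principle. Convexity passes to the limit, first in the initial value by (2.1) and then in the coefficient. Thus $u_t=qu_{xx}\ge0$ and $u(t)\in\mathcal C$ for all $q\in\mathcal Q$. □

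In Section 3 we shall assume that

$$y\in\mathcal C\cap H^2(\Omega),\qquad\log y''\in L^1(\Omega).\tag{H}$$

**Lemma 2.3.** *If $q$ satisfies (2.2), then $y=u_q(T)$ satisfies (H).*

*Proof.* Choose $q_n\in\mathcal Q_+$ that satisfy (2.2) uniformly and converge to $q$ almost everywhere. Their states converge to $u_q$ by (2.3). The densities $\rho_n=(u_{q_n})_{xx}\ge0$ are bounded in $L^2(Q)$ by (2.1). For $t>0$ they vanish on the lateral boundary and solve

$$\partial_t\rho_n=\big(q_n\partial_x\rho_n+(\partial_xq_n)\rho_n\big)_x .$$

The local maximum estimate up to the boundary [14, Chapter III] gives $\rho_n(T)\le C$.

For small $t_0>0$ the function $u_q(t_0)$ is not affine. Hence there is a compact interval $J\subset\Omega$ such that $\max_J\rho_n(t_0)$ is bounded away from zero for large $n$. Put $d(x)=\operatorname{dist}(x,\partial\Omega)$. Harnack's inequality [1], applied along a chain of $O(1+|\log d(x)|)$ cylinders, gives $\rho_n(T,x)\ge c\,d(x)^k$. The constants $c,k>0$ do not depend on $n$. Both bounds pass to $y''$. □

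A *weight* is a function $m\in L^\infty(\Omega)$ whose essential infimum on each compact subset of $\Omega$ is positive. In Sections 2.2 and 2.3 we fix $y\in\mathcal C\cap H^2(\Omega)$ and consider

$$\min\int_\Omega m^2A_q\,dx\quad\text{s.t.}\quad q\in\mathcal Q(y).\tag{$\mathbf P_m$}$$

**2.2. A family of obstacle problems.** Let $0\le m\in L^\infty(\Omega)$ and $s>0$. We denote by $v_s=v_s[m]$ the unique minimizer of

$$E_s(v)=\int_\Omega\Big(\frac s2\,v'^2+mv\Big)dx\quad\text{over}\quad\{v\in H^1(\Omega):u_0\le v\le y\}.$$

The open set $F_s=\{u_0<v_s<y\}$ is called the free set. Let $G_s\ge0$ vanish outside $F_s$ and solve $-G_s''=m$, with zero boundary values, on each component of $F_s$.

**Lemma 2.4.** *The following statements hold.*

a) *We have $sv_s''\ge m$ on $\{v_s>u_0\}$ and $sv_s''\le m$ on $\{v_s<y\}$. Moreover, $v_s\in\mathcal C\cap H^2(\Omega)$ and $\|v_s''\|_2^2\le\|y''\|_2^2+\|m\|_\infty/s$.*

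b) *We have $\|v_s[m]-v_r[\tilde m]\|_{H^1}\le C\|m/s-\tilde m/r\|_2$. If $m/s\ge\tilde m/r$, then $v_s[m]\le v_r[\tilde m]$.*

c) *We have $\|y-v_s\|_{H^1}\le C\|m\|_2/s$. As $s\to0$, $v_s(x)\to u_0(x)$ at every point of the essential support of $m$.*

d) *The set $I_s=\{v_s>u_0\}$ is empty or an interval containing $S_0$, and $\int_{I_s}m\,dx\le s$.*

e) *For almost every $s$, the curve $s\mapsto v_s$ is differentiable in $H^1(\Omega)$, with $\partial_sv_s=G_s/s^2$.*

*Proof.* a) One-sided variations give the two inequalities in the sense of distributions. A continuous function with a local supporting line from below at every point is convex. The function $v_s$ has such lines on $\{v_s>u_0\}$, where it is locally convex. At the remaining points it inherits a supporting line of $u_0$. Hence $v_s\in\mathcal C$.

Let $\Phi''=m/s$. The function $v_s-y-\Phi$ is locally concave on $\{v_s<y\}$. At the remaining points it touches the concave function $-\Phi$ from below. Hence it is concave, and

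$$0\le v_s''\le y''+m/s .$$

Finally, $v_s''=y''$ almost everywhere on $\{v_s=y\}$, while $v_s''\le m/s$ elsewhere. Together with $\int_\Omega v_s''\,dx\le1$ this gives the norm bound.

b) Testing each variational inequality with the other solution gives the estimate. On a component of $\{v_s[m]>v_r[\tilde m]\}$, the difference of the two functions is convex by a). It is positive and vanishes at the endpoints, which is impossible.

c) Convexity of $y$ implies $v_s[0]=y$, so the first claim follows from b). From $E_s(v_s)\le E_s(u_0)$ we get

$$\int_\Omega m(v_s-u_0)\,dx\le\frac s2\|u_0'\|_2^2 .$$

The second claim follows because $v_s-u_0$ is nonnegative and $1$-Lipschitz.

d) On a component of $I_s$ not containing $S_0$, the positive function $v_s-u_0$ would be convex with zero endpoint values. So there is no such component. By a), $\int_{I_s}m\,dx\le s\int_\Omega v_s''\,dx\le s$.

e) By b), the curve is locally Lipschitz in a Hilbert space, hence differentiable almost everywhere. Fix a point $s$ of differentiability. If $x\notin F_s$, then $r\mapsto v_r(x)$ has an extremum at $s$, so $\partial_sv_s(x)=0$. On a compact subinterval of $F_s$ we have $v_r''=m/r$ for $r$ near $s$. Therefore $(\partial_sv_s)''=-m/s^2$ on $F_s$. □

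We introduce

$$N[m]=\int_0^\infty(y-v_s)\,ds,\qquad V_m=\int_\Omega mN[m]\,dx,\qquad D_m(s)=E_s(y)-E_s(v_s).\tag{2.4}$$

The first two quantities may be infinite.

**Proposition 2.5.** *Let $m$ be a weight and $s(t)=t^{2/3}/(T-t)$. Then*

$$q_m(t,x)=\frac{\dot s(t)}{s(t)}\,\frac{G_{s(t)}(x)}{m(x)}\tag{2.5}$$

*belongs to $\mathcal Q(y)$ and has the state $u(t)=v_{s(t)}$. Furthermore,*

$$A_{q_m}=\frac{N[m]}m,\qquad V_m=2\int_0^\infty D_m(s)\,ds.\tag{2.6}$$

*Proof.* Since $m$ is bounded below near $S_0$, Lemma 2.4 d) gives $|I_s|\le C\min(s,1)$. Also $G_s\le\|m\|_\infty|I_s|^2/8$. Hence

$$0\le\partial_sv_s\le C\min(1,s^{-2}).$$

It follows that $u(t)=v_{s(t)}$ satisfies $0\le u_t\le Ct^{-1/3}$. By Lemma 2.4 a), $\|u_{xx}(t)\|_2^2\le C(1+t^{-2/3})$. Thus $u\in H^{2,1}(Q)$, and Lemma 2.4 c) yields $u(0)=u_0$ and $u(T)=y$.

On the free set we have $u_{xx}=m/s$, so that $u_t=\dot sG_s/s^2=q_mu_{xx}$. Elsewhere both sides vanish. By Tonelli's theorem,

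$$mA_{q_m}=\int_0^\infty r\,\partial_rv_r\,dr=\int_0^\infty\!\!\int_s^\infty\partial_rv_r\,dr\,ds=N[m].$$

Put $\phi(r)=\int_\Omega m\,\partial_rv_r\,dx\ge0$. For fixed $s$ and almost every $r$,

$$\frac d{dr}E_s(v_r)=\int_\Omega(m-sv_r'')\,\partial_rv_r\,dx=\Big(1-\frac sr\Big)\phi(r).$$

Consequently $D_m(s)=\int_s^\infty(1-s/r)\phi(r)\,dr$. Integrating in $s$ gives $2\int_0^\infty D_m\,ds=\int_0^\infty r\phi(r)\,dr=V_m$. □

For $m=1$, the coefficient (2.5) equals $\frac{\dot s}{2s}(x-a)(b-x)$ on each free interval $(a,b)$, and the density $u_{xx}$ has the same value $1/s$ on all of these intervals.

Formula (2.6) has a further consequence. Since $v_s[m]$ is a competitor for any other weight $\tilde m$, we have

$$D_{\tilde m}(s)\ge D_m(s)+\int_\Omega(\tilde m-m)(y-v_s[m])\,dx .$$

If $(m+\tilde m)N[m]$ is integrable, integration in $s$ gives

$$V_{\tilde m}\ge V_m+2\int_\Omega(\tilde m-m)N[m]\,dx.\tag{2.7}$$

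**2.3. Global optimality.** The next lemma compares an arbitrary price surface with a fixed curve. We write $a\vee b=\max(a,b)$.

**Lemma 2.6.** *Let $q\in\mathcal Q$, $u=u_q$, $v\in\mathcal C$ and $s>0$. Then*

$$\iint_{\{u>v\}}(m-su_{xx})\,u_t\,dxdt\ \ge\ E_s(u(T)\vee v)-E_s(v).\tag{2.8}$$

*Proof.* Let $\theta$ be smooth and nondecreasing, with $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[\varepsilon,\infty)$. Let $\Theta$ be its primitive with $\Theta(0)=0$, and put $z=u-v$. We claim that

$$\frac d{dt}\int_\Omega\Big[m\Theta(z)+\frac s2\theta(z)(u_x^2-v_x^2)\Big]dx=\int_\Omega\theta(z)(m-su_{xx})u_t\,dx-\frac s2\int_\Omega\theta'(z)z_x^2\,u_t\,dx.\tag{2.9}$$

Suppose first that $u_{xt}\in L^2$. Since $u_t$ vanishes on the lateral boundary,

$$\int_\Omega\theta(z)u_xu_{xt}\,dx=-\int_\Omega\big(\theta(z)u_{xx}+\theta'(z)z_xu_x\big)u_t\,dx .$$

Then (2.9) follows from the identity $\frac12(u_x^2-v_x^2)-z_xu_x=-\frac12z_x^2$. In general we mollify $u$ in time and pass to the limit, using $|u_x|,|v_x|\le1$.

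Now integrate (2.9) over $(0,T)$. The bracket vanishes at $t=0$ because $u_0\le v$. The last integral is nonnegative because $u_t\ge0$. Letting $\varepsilon\to0$ gives (2.8). □

**Theorem 2.7.** *Let $y\in\mathcal C\cap H^2(\Omega)$ and let $m$ be a weight. If $q_n\in\mathcal Q$ and $u_{q_n}(T)\to y$ in $L^2(\Omega)$, then*

$$\liminf_{n\to\infty}\int_\Omega m^2A_{q_n}\,dx\ge V_m.\tag{2.10}$$

*In particular, $q_m$ is a global solution of $(\mathbf P_m)$, and the optimal value is $V_m$.*

*Proof.* For $q\in\mathcal Q$ with state $u$, put

$$L_q(s)=\iint_Q(m-su_{xx})^+u_t\,dxdt\ge0 .$$

For $\rho>0$ we have $2\int_0^\infty(m-s\rho)^+ds=m^2/\rho$. Where $u_{xx}=0$, we have $u_t=0$. Therefore

$$2\int_0^\infty L_q(s)\,ds=\iint_{\{u_{xx}>0\}}m^2q\,dxdt\le\int_\Omega m^2A_q\,dx.\tag{2.11}$$

Lemma 2.6 gives

$$L_{q_n}(s)\ge E_s(u_{q_n}(T)\vee v_s)-E_s(v_s).$$

The functions $u_{q_n}(T)\vee v_s$ are bounded in $H^1(\Omega)$ and converge to $y$ in $L^2(\Omega)$. Weak lower semicontinuity of $E_s$ yields $\liminf_nL_{q_n}(s)\ge D_m(s)$. Now (2.10) follows from (2.11), Fatou's lemma and (2.6). By (2.6), the coefficient $q_m$ attains the bound. □

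The optimal profile is also the one selected by regularization with this cost.

**Corollary 2.8.** *In the setting of Theorem 2.7, let $V_m<\infty$. Let $\|y_n-y\|_2\le\delta_n$, and let $\beta_n>0$ satisfy $\beta_n\to0$ and $\delta_n^2/\beta_n\to0$. Suppose that $q_n$ minimizes*

$$\frac12\|u_q(T)-y_n\|_2^2+\beta_n\iint_Qm^2q\,dxdt$$

*over $\mathcal Q_+$ up to an error $o(\beta_n)$. Then $m^2A_{q_n}\rightharpoonup m^2A_{q_m}$ weakly in $L^1(\Omega)$.*

*Proof.* By Lemma 2.2, applied to $q_m$, the infimum is at most $\delta_n^2/2+\beta_nV_m$. Hence $u_{q_n}(T)\to y$, and (2.10) gives $\int m^2A_{q_n}\,dx\to V_m$.

Let $g\in L^\infty(\Omega)$. Apply (2.10) and (2.7) to $\tilde m=m\sqrt{1+\tau g}$ for small $\tau>0$. This gives

$$\tau\liminf_n\int_\Omega gm^2A_{q_n}\,dx\ge2\int_\Omega\big(\sqrt{1+\tau g}-1\big)\,mN[m]\,dx .$$

Divide by $\tau$, let $\tau\to0$, and repeat the argument for $-g$. □

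## 3. THE ATTAINABLE PROFILES

Theorem 2.7 gives one inequality for each weight. We now show that these inequalities are also sufficient, and that for a given profile only one of them needs to be checked.

Throughout this section $y$ satisfies (H). Then $y$ is strictly convex, and so $y>u_0$ in $\Omega$. Let $\mathcal A$ be the set of measurable functions on $\Omega$ that are bounded above and away from zero. For $A\in\mathcal A$ define

$$\|m\|_A^2=\int_\Omega m^2A\,dx,\qquad\Lambda(A)=\sup_{m\text{ a weight}}\frac{V_m}{\|m\|_A^2}.\tag{3.1}$$

**3.1. A nonlinear eigenvalue problem.** We regard $N$ as an operator on the nonnegative functions in $L^\infty(\Omega)$.

**Lemma 3.1.** *The operator $N$ is order preserving and positively homogeneous of degree one. It maps continuously into $C(\overline\Omega)$ and takes bounded sets to relatively compact sets. We have $N[m](x)>0$ at every $x\in\Omega$ in the essential support of $m$. Finally, there is a bounded nondecreasing function $\eta$ with $\eta(0+)=0$ such that*

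$$\|N[m]\|_\infty\le\|m\|_\infty\,\eta\big(\|m\|_2/\|m\|_\infty\big)\quad\text{for }m\ne0.\tag{3.2}$$

*Proof.* Monotonicity follows from Lemma 2.4 b). Homogeneity follows from $v_s[cm]=v_{s/c}[m]$, and positivity from Lemma 2.4 c).

Let $0\le m\le1$. On each component of $\{v_s<y\}$, the function $y-v_s$ vanishes at the endpoints and satisfies $-(y-v_s)''\le(1/s-y'')^+$. The Green function of such an interval is at most $|\Omega|/4$. Therefore

$$0\le y-v_s\le\gamma(s):=\min\Big\{\|y-u_0\|_\infty,\ \frac{|\Omega|}4\int_\Omega\Big(\frac1s-y''\Big)^+dx\Big\}.$$

For $\rho>0$ we have $\int_1^\infty(1/s-\rho)^+ds\le\log^+(1/\rho)$. Thus (H) implies $\gamma\in L^1(0,\infty)$.

Since $y-v_s$ is $1$-Lipschitz,

$$|N[m](x)-N[m](x')|\le\int_0^\infty\min\{|x-x'|,\gamma(s)\}\,ds .$$

The Arzelà–Ascoli theorem gives compactness. Continuity follows from Lemma 2.4 b) and dominated convergence. By Lemma 2.4 c) and homogeneity, (3.2) holds with $\eta(r)=\int_0^\infty\min\{Cr/s,\gamma(s)\}\,ds$. □

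**Proposition 3.2.** *Let $A\in\mathcal A$ and $\lambda>0$. Suppose that $0\le m\in L^\infty(\Omega)$, $m\ne0$, solves $N[m]=\lambda Am$. Then $m$ is a weight, $\lambda=\Lambda(A)$, and $m$ is unique up to a positive factor.*

*Proof.* The set $U=\{x\in\Omega:N[m](x)>0\}$ is open and nonempty, and $m>0$ almost everywhere on it. Its closure lies in the essential support of $m$. By Lemma 3.1, $U$ is therefore closed in $\Omega$. Hence $U=\Omega$, and $m$ is a weight.

By Proposition 2.5, the coefficient $q_m\in\mathcal Q(y)$ has the profile $\lambda A$. Theorem 2.7 then gives $V_{\tilde m}\le\lambda\|\tilde m\|_A^2$ for every weight $\tilde m$, with equality for $\tilde m=m$. Thus $\lambda=\Lambda(A)$.

Let $m_1,m_2$ be two solutions, scaled so that $N[m_1](S_0)=N[m_2](S_0)$, and put $m=m_1\vee m_2$. By monotonicity,

$$N[m]\ge N[m_1]\vee N[m_2]=\lambda Am .$$

Since $V_m\le\lambda\|m\|_A^2$, equality holds. So the relatively closed set $Z=\{x\in\Omega:N[m](x)=N[m_1](x)\}$ contains $S_0$.

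We show that $Z$ is open. Let $x_0\in Z$. The functions $d_s=v_s[m_1]-v_s[m]$ are nonnegative and continuous in $s$, and $\int_0^\infty d_s(x_0)\,ds=0$. Hence $d_s(x_0)=0$ for all $s$. By Lemma 2.4 c) we can choose $s$ with $u_0(x_0)<v_s[m](x_0)<y(x_0)$. Near $x_0$ both solutions are free, and so

$$d_s''=(m_1-m)/s\le0 .$$

A nonnegative concave function with an interior zero vanishes identically. Thus $m=m_1$ almost everywhere near $x_0$, and the eigenvalue equations give $N[m]=N[m_1]$ there.

It follows that $Z=\Omega$, that is, $m=m_1$. By symmetry $m=m_2$. □

**3.2. The iteration method.** We obtain a solution of (1.3) as the limit of the following iteration.

**Algorithm 1** (Power iteration).

1) Choose a weight $m_0$ with $\|m_0\|_A=1$, and set $k=0$.

2) Compute $N[m_k]$ from (2.4), and set $\lambda_k=\|N[m_k]/A\|_A$.

3) Set $m_{k+1}=N[m_k]/(\lambda_kA)$, increase $k$ by one, and return to step 2).

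By Lemma 3.1, all iterates are weights.

**Theorem 3.3.** *Let $y$ satisfy (H) and let $A\in\mathcal A$. Then $0<\Lambda(A)<\infty$, and there is exactly one weight $m^*$ with*

$$N[m^*]=\Lambda(A)\,A\,m^*,\qquad\|m^*\|_A=1 .$$

*For every choice of $m_0$, the iterates of Algorithm 1 converge to $m^*$ in $L^\infty(\Omega)$, and $V_{m_k}$ increases to $\Lambda(A)$.*

*Proof.* The Cauchy–Schwarz inequality gives $\lambda_k\ge V_{m_k}>0$. Using (2.7) and $\|m_k\|_A=\|m_{k+1}\|_A=1$, we find

$$V_{m_{k+1}}-V_{m_k}\ge2\lambda_k\int_\Omega Am_{k+1}(m_{k+1}-m_k)\,dx=\lambda_k\|m_{k+1}-m_k\|_A^2.\tag{3.3}$$

In particular $\lambda_k\ge V_{m_0}$ for all $k$.

Put $b_k=\|m_k\|_\infty$. The norms $\|m_k\|_2$ are bounded, so (3.2) yields

$$b_{k+1}\le Cb_k\,\eta(C/b_k).$$

Hence there is $K$ such that $b_{k+1}\le b_k$ whenever $b_k\ge K$. Since $\eta$ is bounded, also $b_{k+1}\le C'b_k$ for every $k$. Therefore $(b_k)$ is bounded.

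By Lemma 3.1, the sequence $(m_k)$ is relatively compact in $L^\infty(\Omega)$ and $(V_{m_k})$ is bounded. Then (3.3) implies $\|m_{k+1}-m_k\|_A\to0$. By continuity of $N$, every limit point $m$ satisfies $\|m\|_A=1$ and $N[m]=\lambda Am$ for some $\lambda\ge V_{m_0}$. Proposition 3.2 shows that $\lambda=\Lambda(A)$ and that there is only one limit point. □

**3.3. The characterization.** We can now answer the question of Section 1.

**Theorem 3.4.** *Let $y$ satisfy (H) and let $A\in\mathcal A$. The following statements are equivalent.*

a) *There is $q\in\mathcal Q(y)$ with $A_q=A$ almost everywhere.*

b) *There are $q_n\in\mathcal Q_+$ with $u_{q_n}(T)\to y$ uniformly and $A_{q_n}\to A$ in $L^1(\Omega)$.*

c) *Every weight $m$ satisfies $\int_\Omega m^2A\,dx\ge V_m$.*

d) *$\Lambda(A)\le1$.*

*In particular, the profiles in $\mathcal A$ that are compatible with $y$ form a convex set.*

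*Proof.* Lemma 2.2 shows that a) implies b), and Theorem 2.7 shows that b) implies c). Statements c) and d) are equivalent by (3.1).

Assume d), and let $m=m^*$ be the weight from Theorem 3.3. By Proposition 2.5, the coefficient $q_m\in\mathcal Q(y)$ has the profile $\Lambda(A)A$. We add the remaining variance at each strike before the density arrives there. For $x\ne S_0$, define $\tau(x)\in(0,T)$ by

$$s(\tau(x))=\Big|\int_{S_0}^xm\,dx'\Big| .$$

By Lemma 2.4 d), the state $u$ of $q_m$ satisfies $u(t,x)=u_0(x)$ for $t<\tau(x)$. Hence $u_{xx}=0$ almost everywhere on that set. The coefficient

$$q(t,x)=q_m(t,x)+\big(1-\Lambda(A)\big)\frac{A(x)}{\tau(x)}\,\mathbf 1_{\{t<\tau(x)\}}$$

therefore has the same state $u$, and $A_q=A$. This proves a).

Convexity follows because the conditions in c) are linear in $A$. □

Since $\Lambda(\theta A)=\Lambda(A)/\theta$, the profile $\theta A$ is compatible with $y$ exactly when $\theta\ge\Lambda(A)$. The next result shows that a uniformly positive bounded coefficient never attains this threshold.

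**Corollary 3.5.** *Let $y$ satisfy (H), and let $q\in\mathcal Q(y)$ be bounded above and away from zero. Then $\Lambda(A_q)<1$. In particular, this holds for every coefficient admissible in [7], with $y=u_q(T)$.*

*Proof.* Theorem 3.4 gives $\Lambda(A_q)\le1$. Suppose that equality holds. Let $m$ be the corresponding eigenfunction and $u=u_q$. Then $\int m^2A_q\,dx=V_m<\infty$. By Lemma 2.6,

$$L_q(s)\ge\iint_{\{u>v_s\}}(m-su_{xx})u_t\,dxdt\ge D_m(s).\tag{3.4}$$

In view of (2.6), equality must hold in (2.11), and in (3.4) for almost every $s$.

Equality in (2.11) implies $u_{xx}>0$ almost everywhere, and hence $u_t>0$. Equality in (3.4) then implies

$$su_{xx}\ge m\quad\text{almost everywhere on }\{u\le v_s\}.$$

Take a compact interval $J\subset(S_0,R)$, and choose such an $s$ so large that $v_s>0$ on $J$. For small $t$ we have $u(t)<v_s$ on $J$. Thus $u_{xx}(t)\ge m/s$ on $J$ for almost every small $t$. This contradicts the uniform convergence $u(t)\to0$ on $J$ as $t\to0$.

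The last assertion follows from Lemma 2.3. □

**Remark 3.6.** Every weight $m$ gives a two-sided bound

$$\frac{V_m}{\|m\|_A^2}\le\Lambda(A)\le\operatorname*{ess\,sup}_\Omega\frac{N[m]}{Am}.$$

The upper bound follows by inserting $q_m$ into Theorem 2.7. A single weight can therefore certify that a profile is incompatible, or that it is compatible.

**Remark 3.7.** Every $q\in\mathcal Q$ describes a martingale model. Extend $u_q$ by $u_0$ and $q$ by zero outside $\Omega$. The probability measures $\mu_t=\partial_x^2u_q(t)$ form a weakly continuous solution of $\partial_t\mu=\partial_x^2(q\mu)$, and

$$\iint q\,d\mu_t\,dt=\int_\Omega(u_q(T)-u_0)\,dx<\infty .$$

By the superposition principle [16], they are the marginals of a continuous martingale $X$ with $d\langle X\rangle_t=2q(t,X_t)\,dt$.

## 4. EXAMPLES

We give two explicit consequences and compare them with the argument of [15]. Let $X,X'$ be independent random variables with call price function $y$. Put

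$$\varsigma^2=\operatorname{Var}X=2\int_\Omega(y-u_0)\,dx,\qquad\Gamma=\frac14\,\mathbb E|X-X'|=\frac12\int_\Omega(u_0'^2-y'^2)\,dx .$$

By (2.1), every $q\in\mathcal Q(y)$ satisfies $\iint_Qu_tu_{xx}\,dxdt=\Gamma$.

**Example 4.1.** The Cauchy–Schwarz inequality in time gives

$$(y-u_0)^2\le A_q\int_0^Tu_tu_{xx}\,dt.\tag{4.1}$$

Let $y$ satisfy (H) and let $A\in\mathcal A$. Applying (4.1) to $q_{m^*}$, whose profile is $\Lambda(A)A$, we obtain

$$\Lambda(A)\ge\frac1\Gamma\int_\Omega\frac{(y-u_0)^2}{A}\,dx.\tag{4.2}$$

Now let $q$ be a positive constant, $y=u_q(T)$ and $A=qT$. As $T\to0$, the variable $(X-S_0)/\sqrt{2qT}$ converges in law to a standard normal variable $Z$. The rescaled difference $y-u_0$ increases to $h(z)=\mathbb E(Z-|z|)^+$. Direct integration gives

$$\int_{\mathbb R}h^2\,dz=\frac{2-\sqrt2}{3\sqrt\pi},\qquad\frac14\,\mathbb E|Z-Z'|=\frac1{2\sqrt\pi},$$

where $Z'$ is an independent copy of $Z$. Hence the right-hand side of (4.2) tends to $\frac43(2-\sqrt2)>0.78$. Together with Corollary 3.5, this shows that

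$$0.78<\Lambda(qT)<1\quad\text{for small }T .$$

So these prices allow the profile to be lowered at all strikes at once, but by less than 22 percent.

**Example 4.2.** Every $q\in\mathcal Q$, with $y=u_q(T)$, satisfies

$$\iint_Qq\,dxdt\ge\frac2{\sqrt3}\,\varsigma^3,\tag{4.3}$$

and the constant is optimal.

By Lemma 2.2 it suffices to treat $q\in\mathcal Q_+$, so that $y\in H^2(\Omega)$. Let $\bar v_s$ be the call price function of the uniform law on the interval of length $s$ centred at $S_0$. Since $\bar v_s\ge u_0$ and $\bar v_s''\le1/s$, the comparison argument of Lemma 2.4 b) gives $v_s[1]\le\bar v_s$. Also $\int_\Omega(\bar v_s-u_0)\,dx\le s^2/24$. Theorem 2.7 now yields

$$\iint_Qq\,dxdt\ge V_1\ge\int_0^\infty\Big(\frac{\varsigma^2}2-\frac{s^2}{24}\Big)^+ds=\frac2{\sqrt3}\,\varsigma^3 .$$

If $y=\bar v_r$ and the corresponding interval lies in $\Omega$, then $v_s[1]=\bar v_{\min(s,r)}$. Equality then holds for the coefficient (2.5) with $m=1$.

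For comparison, (4.1) gives $\varsigma^4/4\le\Gamma\iint_Qq\,dxdt$, and [15, Lemma 4.4] corresponds to $\Gamma\le\varsigma/(2\sqrt3)$. These two inequalities lead to (4.3) with the constant $\sqrt3/2$, which is three quarters of the optimal one.

## REFERENCES

[1] D.G. Aronson, J. Serrin. Local behavior of solutions of quasilinear parabolic equations. *Arch. Rational Mech. Anal.* **25**, 81–122, 1967.

[2] M. Avellaneda, C. Friedman, R. Holmes, D. Samperi. Calibrating volatility surfaces via relative-entropy minimization. *Appl. Math. Finance* **4**, 37–64, 1997.

[3] E. Barozzi, E. Gonzalez, I. Tamanini. The mean curvature of a set of finite perimeter. *Proc. Amer. Math. Soc.* **99**, 313–316, 1987.

[4] H. Berestycki, J. Busca, I. Florent. Asymptotics and calibration of local volatility models. *Quant. Finance* **2**, 61–69, 2002.

[5] S. Crépey. Calibration of the local volatility in a generalized Black–Scholes model using Tikhonov regularization. *SIAM J. Math. Anal.* **34**, 1183–1206, 2003.

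[6] B. Dupire. Pricing with a smile. *Risk* **7**, 18–20, 1994.

[7] B. Düring, A. Jüngel, S. Volkwein. A sequential quadratic programming method for volatility estimation in option pricing. CoFE Discussion Paper 06/02, University of Konstanz, 2006.

[8] H. Egger, H.W. Engl. Tikhonov regularization applied to the inverse problem of option pricing: convergence analysis and rates. *Inverse Probl.* **21**, 1027–1045, 2005.

[9] E. Ekström, D. Hobson, S. Janson, J. Tysk. Can time-homogeneous diffusions produce any distribution? *Probab. Theory Related Fields* **155**, 493–520, 2013.

[10] L. Florescu, Y. Peres, M.Z. Rácz. Optimal control for diffusions on graphs. *SIAM J. Discrete Math.* **32**, 2941–2972, 2018.

[11] I. Guo, G. Loeper, S. Wang. Calibration of local-stochastic volatility models by optimal transport. *Math. Finance* **32**, 46–77, 2022.

[12] M. Huesmann, D. Trevisan. A Benamou–Brenier formulation of martingale optimal transport. *Bernoulli* **25**, 2729–2757, 2019.

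[13] M. Journée, Y. Nesterov, P. Richtárik, R. Sepulchre. Generalized power method for sparse principal component analysis. *J. Mach. Learn. Res.* **11**, 517–553, 2010.

[14] O.A. Ladyženskaja, V.A. Solonnikov, N.N. Ural'ceva. *Linear and Quasilinear Equations of Parabolic Type.* American Mathematical Society, Providence, 1968.

[15] M. Paterson, Y. Peres, M. Thorup, P. Winkler, U. Zwick. Maximum overhang. *Amer. Math. Monthly* **116**, 763–787, 2009. Lemma numbers refer to arXiv:0707.0093.

[16] D. Trevisan. Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. *Electron. J. Probab.* **21**, paper no. 22, 2016.
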